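\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Consistent Order Determination\\ for Markov Decision Processes, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a Markov decision process specifies how much history a policy needs. Ye, Zhu and Zhu (2024) estimate it from ridge ratios of a discrepancy between conditional characteristic functions, and their main theorem asserts that the estimator is consistent. We show that this theorem is false as printed, and we give an elementary proof, about a page long, of a corrected version. The proof uses the fact that a ratio criterion needs its inputs only up to constant factors. For a fixed model of order at least two, we recover consistency of the original estimator over the whole original range of ridges. With the recommended exponent and windows of bounded length, this requires a mean squared regression error of order $(\ln n/n)^{1/6}$, where $n$ is the number of observations, and no slower rate suffices. At order one the original estimator can fail even at the parametric rate, but an unscaled ridge is consistent. The same proof covers local models and a growing number of candidate orders.
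\end{abstract}

\section{Introduction}

Most methods of reinforcement learning model the environment as a Markov decision process, in which the latest state and action determine the law of the next state. When several past steps matter, the usual remedy is to stack them into an enlarged state. The number of steps required is the order of the process, and it has to be learned from data.

On a finite alphabet, the order of a Markov chain can be estimated consistently by penalized likelihood \citep{csiszar2000}. For general state spaces, \citet{chen2012} tested the Markov property through conditional characteristic functions. \citet{shi2020} and \citet{zhou2023} combined such functions with machine learning and chose the order by successive tests. \citet{ye2024}, referred to below as YZZ, replaced the tests by a single thresholded ridge ratio, a criterion related to those of \citet{xia2015} and \citet{zhu2016}. Their main result, Theorem~4 in the arXiv version, states that the resulting estimator is consistent. Theirs is the only proof of which we are aware.

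Two difficulties arise with that result. The first is the length of the argument, which aims at an additive error of order $(\ln n/n)^{1/2}$ for every candidate order. It separates real and imaginary parts, expands the error into four remainders, embeds the data in a first-order chain, and repeatedly applies a Bernstein inequality of \citet{chen2015}. The second is that the printed hypotheses do not imply the conclusion. They allow the regression error to exceed the ridge, and at order one the data-driven ridge vanishes faster than the noise it should suppress. We therefore do not prove the printed statement. We refute it and prove a corrected one.

Our proof has two steps. We first compare each empirical discrepancy with its population value up to a factor of four. Since the summands are nonnegative, this needs only the exponential moment method of \citet{chernoff1952} on well-separated windows. Comparing separated windows with independent ones is a classical device; see \citet{yu1994}, and \citet{barrera2021} for its use with noncentered deviations. We prove the version we need. We then locate the last small ratio, as in \citet{zhu2016} and YZZ. The simplification is that the crude comparison in the first step is all that the second step requires.

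Section~\ref{sec:disc} sets up the problem and states the comparison. Section~\ref{sec:signal} states the consistency theorem. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:discussion} concludes. All proofs are in the appendix.

\section{Measuring Departures from the Markov Assumption}\label{sec:disc}

\subsection{The Model}

Let $X_t=(S_t^\top,A_t)^\top$, with state $S_t\in\mathbb R^p$ and action $A_t\in\mathbb R$, and write $X_{a:b}=(X_a,\dots,X_b)$. We observe $N$ independent copies of $X_{1:T}$, with $N$ even. All limits are taken as $n=NT\to\infty$, so either $N$ or $T$ may stay bounded. Let $\beta(s)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_{1:t},X_{t+s:\infty})$ and the product of its two marginals. We assume the following.

\begin{itemize}
\item[(H1)] For $t>k_0$, the state $S_{t+1}$ is independent of $X_{1:t-k_0}$ given $X_{t-k_0+1:t}$.
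\item[(H2)] The process $\{X_t\}$ is strictly stationary, and $\beta(s)\le C_0\rho^s$ for some $C_0<\infty$ and $\rho\in(0,1)$.
\end{itemize}

Condition (H1) is Assumption (A1) of YZZ. Condition (H2) is the consequence that YZZ draw from their stationarity and geometric ergodicity assumptions (A2)--(A4); see \citet[Theorem~3.7]{bradley2005}.

\subsection{The Discrepancy Function and Its Estimate}

Fix an order $k\ge1$, a lag $q\ge0$ and a direction $\theta=(\mu,\nu)\in\mathbb R^p\times\mathbb R^{p+1}$. For any $t\ge2$, put
\[
Z=X_{t:t+q+k-1},\qquad U=\exp(i\mu^\top S_{t+q+k}),\qquad V=\exp(i\nu^\top X_{t-1}),
\]
and define the following functions of the window $Z$:
\[
g_1=\E[UV\mid Z],\quad g_2=\E[U\mid X_{t+q:t+q+k-1}],\quad g_3=\E[V\mid Z],\quad h=g_1-g_2g_3 .
\]
The discrepancy of YZZ is $\Gamma^{(k,q)}(\theta)=\|h\|^2$, where $\|\cdot\|$ is the $L^2$ norm under the law of $Z$.

To estimate it, split the trajectories into a training half and a held-out half. Independently of the data, draw independent standard normal directions $\theta_1,\dots,\theta_B$. Choose $K$ and $Q$ with $k_0\le K$ and $K+Q\le T$. The integers $B$, $K$ and $Q$ may depend on $n$.

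\begin{itemize}
\item[(H3)] We have $B\le n^{c^\star}$ for a constant $c^\star$. The estimates $\hat g_1,\hat g_2,\hat g_3$ are computed without the held-out half and have modulus at most $2$.
\end{itemize}

The proof in YZZ also uses bounded estimates. Truncating real and imaginary parts to $[-1,1]$ enforces the bound without increasing any error.

Let $\hat h=\hat g_1-\hat g_2\hat g_3$, and let $\hat\Gamma^{(k,q)}(\theta)$ be the average of $|\hat h|^2$ over all held-out windows of length $k+q$. For $1\le k\le K$, define
\[
\Pi^{(k)}=\max_{0\le q\le Q}\max_{b\le B}\hat\Gamma^{(k,q)}(\theta_b),\qquad
R_B^{(k)}=\max_{0\le q\le Q}\max_{b\le B}\Gamma^{(k,q)}(\theta_b),
\]
and set $\Pi^{(0)}=R_B^{(0)}=1$. The error level of the procedure is $\eps_n=\Delta_n+\delta_n$, where
\[
\Delta_n=\max_{k\le K,\ q\le Q,\ b\le B}\ \max_{j\le3}\|\hat g_j-g_j\|^2,\qquad
\delta_n=\frac{(K+Q+\ln n)\ln n}{N(T-K-Q+1)} .
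\]
The estimates are held fixed inside the norm, so $\Delta_n$ is the random mean squared error of the worst regression. The term $\delta_n$ accounts for sampling. It is $O((\ln n)^2/n)$ when $K$ and $Q$ are bounded, and $O((K+Q+\ln n)\ln n/n)$ when $K+Q\le\rho_0T$ for a fixed $\rho_0<1$.

\begin{theorem}\label{thm:compare}
Assume (H1)--(H3). Then $R_B^{(k)}=0$ for $k_0\le k\le K$. Moreover, with probability at least $1-1/n$,
\begin{equation}\label{eq:compare}
\tfrac14R_B^{(k)}-C\eps_n\ \le\ \Pi^{(k)}\ \le\ 4R_B^{(k)}+C\eps_n\qquad\text{for all }0\le k\le K,
\end{equation}
where $C$ depends only on $C_0$, $\rho$ and $c^\star$.
\end{theorem}

\begin{remark}
Assumption (A6) of YZZ asks for a mean squared error $o_p(1/\ln n)$ at each fixed direction. Their proof uses this rate for the maximum over the sampled directions, which is also the quantity controlled in \citet{shi2020}. Their Theorem~3 then claims that $\Pi^{(k)}=O_p((\ln n/n)^{1/2})$ for $k\ge k_0$. The gap is in their Appendix~A.2, where a bound for a centered average of squared errors is used for the uncentered average. The omitted mean is the source of the term $\Delta_n$ in \eqref{eq:compare}.
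\end{remark}

\section{The Signal Statistic and Its Consistency}\label{sec:signal}

Fix an exponent $\eta>0$ and a threshold $\tau\in(0,1)$. For a ridge $\lambda>0$, let
\[
\Omega^{(k)}(\lambda)=\frac{(\Pi^{(k)})^\eta+\lambda}{(\Pi^{(k-1)})^\eta+\lambda},\qquad
\hat k(\lambda)=\max\{1\le k\le K:\Omega^{(k)}(\lambda)\le\tau\}.
\]
We set $\hat k(\lambda)=0$ if the set is empty or $\lambda=0$. Given constants $c_n>0$, the estimator of YZZ is $\hat k(\tilde c_n)$, where
\[
\tilde c_n=c_n\Big(\max_{1\le k\le K}\Pi^{(k)}\Big)^\eta .
\]
They recommend $\eta=3$ and $\tau=1/2$. For a fixed model, their theorem claims that $\hat k(\tilde c_n)$ is \emph{consistent}, meaning equal to $k_0$ with probability tending to one, whenever
\begin{equation}\label{eq:range}
c_n\to0\qquad\text{and}\qquad c_n\sqrt{n/\ln n}\to\infty .
\end{equation}

We need their identifiability assumption (A5) at a single order.

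\begin{itemize}
\item[(H4)] If $k_0\ge2$, there is a fixed $q_*\le Q$ such that $\Gamma^{(k_0-1,q_*)}>0$ on a set of positive Lebesgue measure.
\end{itemize}

The restriction $q_*\le Q$ is implicit in YZZ, who need it for their equation~(6). In what follows, a ratio with zero denominator is read as $+\infty$.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3).
\begin{enumerate}
\item (Fixed models.) Suppose that (H4) holds, $B\to\infty$, $c_n\to0$ and $\eps_n^\eta=o_p(c_n)$. Then $\hat k(\tilde c_n)$ is consistent if $k_0\ge2$, and $\hat k(c_n)$ is consistent for every $k_0\ge1$.
\item (Local models.) Let the model vary with $n$, with common constants in (H2). Put $r_n=R_B^{(k_0-1)}$ and $\bar r_n=\max_{1\le k\le K}R_B^{(k)}$. If $k_0\ge2$ and
\begin{equation}\label{eq:local}
c_n(\bar r_n/r_n)^\eta=o_p(1),\qquad(\eps_n/\bar r_n)^\eta=o_p(c_n),
\end{equation}
then $\hat k(\tilde c_n)$ is consistent. For every $k_0\ge1$, if \eqref{eq:local} holds with $1$ in place of $\bar r_n$, then $\hat k(c_n)$ is consistent.
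\end{enumerate}
\end{theorem}

The printed statement can thus be repaired in two ways. One may keep the estimator and the range \eqref{eq:range} and ask more of the regressions. Alternatively, one may keep the logarithmic rate of (A6) and put a floor under the ridge.

\begin{corollary}\label{cor:repair}
Consider a fixed model satisfying (H1)--(H4), with $B\to\infty$ and $c_n\to0$.
\begin{enumerate}
\item If $k_0\ge2$ and $\eps_n=O_p((\ln n/n)^{1/(2\eta)})$, then $\hat k(\tilde c_n)$ is consistent for every $c_n$ satisfying \eqref{eq:range}.
\item If $\eps_n=o_p(1/\ln n)$, then $\hat k(\tilde c_n+(\ln n)^{-\eta})$ is consistent for every $k_0\ge1$. If in addition $k_0\ge2$ and $\liminf c_n(\ln n)^\eta>0$, then $\hat k(\tilde c_n)$ itself is consistent.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\eta=3$, the first condition in \eqref{eq:local} is the signal condition of YZZ, with the supremum over all directions replaced by the maximum over those sampled. The second is the correction, and it compares the regression error with the scaled ridge. When $k_0=2$ we have $r_n=\bar r_n$, so the first condition alone would allow an arbitrarily weak signal.
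\end{remark}

\section{Counterexamples}\label{sec:counter}

We examine two models, both with $p=1$, $N=2$, $B=n^2$ and $T\to\infty$.

\medskip
\noindent\textbf{Model 1:} The states are independent uniform signs, and $A_t=0$. Here $k_0=1$.

\smallskip
\noindent\textbf{Model 2:} $S_{t+1}=S_{t-1}\xi_{t+1}$, where $S_1,S_2$ are uniform signs and the $\xi_t$ are signs with mean $1/2$. The actions are uniform on $(0,1)$. The variables $S_1$, $S_2$, $\xi_t$ and $A_t$ are all independent. Here $k_0=2$.

\medskip
Both models are stationary and geometrically ergodic, and both satisfy (A1)--(A5) of YZZ. For Model~2, (A5) is checked in Appendix~\ref{app:two}. The first example uses the natural regression estimates.

\begin{proposition}\label{prop:one}
In Model 1, take $K=2$ and $Q=0$. Estimate each conditional expectation by the training mean among windows with the same value. Then $\Delta_n=O_p(1/n)$, but for every $c_n\to0$,
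\[
\Pr\{\hat k(\tilde c_n)=2\}\longrightarrow(1+\tau^{-1/\eta})^{-2}>0 .
\]
\end{proposition}

At the recommended $\eta$ and $\tau$, the limit is about $0.196$. The restriction $k_0\ge2$ for the scaled ridge is therefore needed.

In Model~2 we use artificial estimates, all permitted by (A6). Take every $\hat g_j$ equal to $g_j$, except that at $(k,q)=(2,Q)$ we set $\hat g_1=(1-w)g_1$ for a function $w=w(z,\theta)$ with values in $[0,1]$.

\begin{proposition}\label{prop:two}
In Model 2, the following hold for suitable choices of $w$.
\begin{enumerate}
\item Let $K=3$, $Q=0$ and $a_n\in(0,1]$. One can have $\Delta_n\le a_n$ and $\Pr\{\hat k(\tilde c_n)=3\}\to1$ whenever $c_n=o(a_n^\eta)$.
\item Let $K=2$ and $Q=0$. The error at each fixed direction can be zero for all large $n$, while $\Pr\{\hat k(\lambda)=2\}\to0$ for every choice of ridge.
\item Let $K=2$ and $K+Q=2T/3$, with $T$ a multiple of $3$. One can have $\Delta_n\le2/n$, while $\limsup\Pr\{\hat k(\lambda)=2\}\le2/3$ for every choice of ridge.
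\end{enumerate}
\end{proposition}

With $a_n=(\ln n)^{-2}$ and $c_n=n^{-1/4}$, part~1 meets every hypothesis of the printed theorem, even with (A6) read uniformly. Yet the estimator is wrong with probability tending to one.

Part~1 also shows that both rates in Corollary~\ref{cor:repair} are sharp. If $a_n\to0$ and $a_n^\eta\sqrt{n/\ln n}\to\infty$, then $c_n=a_n^{\eta/2}(\ln n/n)^{1/4}$ satisfies \eqref{eq:range} and is $o(a_n^\eta)$. If $c_n(\ln n)^\eta\to0$, then $a_n=(c_n^{1/\eta}/\ln n)^{1/2}$ is $o(1/\ln n)$, and again $c_n=o(a_n^\eta)$.

Part~2 shows why $\Delta_n$ contains a maximum over directions. Part~3 shows that the condition $K+Q\le\rho_0T$ does not by itself control the window length, which is why $K+Q$ enters the numerator of $\delta_n$.

\section{Discussion}\label{sec:discussion}

The ridge ratio identifies the order once the ridge lies well above the noise level $\eps_n^\eta$ and well below the last signal $r_n^\eta$. Constant factors affect neither requirement. For this reason the proof needs no variance bound, no expansion into remainders, and no rate at which the sampled directions approach a supremum.

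Two questions remain. We have not tried to optimize $\delta_n$. Also, the smallest admissible ridge depends on the regression error, which is usually unknown, so a data-driven floor that remains valid at order one would be useful.

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem \ref{thm:compare}}

\begin{lemma}\label{lem:avg}
Let $f$ be a fixed measurable function of a window of length $\ell\le T$, with values in $[0,1]$. Let $\bar f$ be its average over the $m=(N/2)(T-\ell+1)$ held-out windows. For every integer $s\ge1$, with probability at least $1-m\{2e^{-s}+\beta(s)\}$,
\[
\frac12\E f-\frac{s(\ell+s)}m\ \le\ \bar f\ \le\ 2\E f+\frac{s(\ell+s)}m .
\]
\end{lemma}

\begin{proof}
Number the windows by trajectory and then by time, and group them by residue modulo $\ell+s$. Let $W_1,\dots,W_u$ be a nonempty group. Each of $W_1,\dots,W_{j-1}$ either belongs to a different trajectory from $W_j$ or ends at least $s$ steps before $W_j$ begins. Replacing $W_j$ by an independent copy thus changes the law of $(W_1,\dots,W_j)$ by at most $\beta(s)$ in total variation. By induction, the law of the group is within $u\beta(s)$ of that of $u$ independent windows.

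On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\E e^{f-2\E f}\le1$ and $\E e^{(\E f)/2-f}\le1$. For independent windows, Markov's inequality shows that each of the bounds
\[
\sum_{j=1}^u\{f(W_j)-2\E f\}\le s,\qquad\sum_{j=1}^u\{\tfrac12\E f-f(W_j)\}\le s
\]
fails with probability at most $e^{-s}$. For the actual group, both therefore hold outside an event of probability at most $u\{2e^{-s}+\beta(s)\}$. Sum over the groups, of which there are at most $\ell+s$, and divide by $m$.
\end{proof}

If $k\ge k_0$, then (H1) gives $\E[U\mid X_{1:t+q+k-1}]=g_2$. Multiplying by $V$ and conditioning on $Z$ gives $g_1=g_2g_3$. Thus $R_B^{(k)}=0$.

Now condition on the split, the directions and the fitted functions. This leaves the law of the held-out trajectories unchanged. For each triple $(k,q,b)$,
\[
\hat h-h=(\hat g_1-g_1)-(\hat g_2-g_2)\hat g_3-g_2(\hat g_3-g_3),
\]
so $\|\hat h-h\|\le4\sqrt{\Delta_n}$. The triangle inequality and $(x+y)^2\le2x^2+2y^2$ give
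\begin{equation}\label{eq:triangle}
\tfrac12\|h\|^2-16\Delta_n\le\|\hat h\|^2\le2\|h\|^2+32\Delta_n .
\end{equation}
Since $|\hat h|\le6$, Lemma~\ref{lem:avg} applies to $f=|\hat h|^2/36$. There are at most $n^{2+c^\star}$ triples, and $m\le n$. Take $s=\lceil C_1\ln n\rceil$, with $C_1$ so large that $n^{3+c^\star}(2e^{-s}+C_0\rho^s)\le1/n$ for all $n\ge2$. Then $36s(\ell+s)/m\le C_2\delta_n$ for all $\ell\le K+Q$, where $C_2$ depends only on $C_1$. By the lemma and \eqref{eq:triangle}, with probability at least $1-1/n$ every triple satisfies
\[
\tfrac14\Gamma^{(k,q)}(\theta_b)-8\Delta_n-C_2\delta_n\le\hat\Gamma^{(k,q)}(\theta_b)\le4\Gamma^{(k,q)}(\theta_b)+64\Delta_n+C_2\delta_n .
\]
Maximizing over $q$ and $b$ gives \eqref{eq:compare} for $k\ge1$, and the case $k=0$ is trivial. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:repair}}

Each inequality below holds with probability tending to one. We first show that $\hat k(\lambda_n)$ is consistent for any ridge $\lambda_n$, random or not, such that
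\begin{equation}\label{eq:between}
\eps_n^\eta/\lambda_n=o_p(1),\qquad\lambda_n/r_n^\eta=o_p(1).
\end{equation}
These conditions imply $\eps_n/r_n=o_p(1)$. Theorem~\ref{thm:compare} then gives $\Pi^{(k_0-1)}\ge r_n/8$ and $\max_{k\ge k_0}\Pi^{(k)}\le C\eps_n$. Hence, simultaneously for all $k>k_0$,
\[
\Omega^{(k_0)}(\lambda_n)\le\frac{(C\eps_n)^\eta+\lambda_n}{(r_n/8)^\eta}=o_p(1),\qquad
\Omega^{(k)}(\lambda_n)\ge\frac{\lambda_n}{(C\eps_n)^\eta+\lambda_n}=1-o_p(1).
\]
So $k_0$ is the last index at which the ratio is at most $\tau$.

\emph{Local models.} For $\lambda_n=c_n$, the hypothesis is exactly \eqref{eq:between}. For the scaled ridge, \eqref{eq:local} gives $\eps_n/r_n=o_p(1)$, and $r_n\le\bar r_n$ because $k_0\ge2$. Maximizing \eqref{eq:compare} over $1\le k\le K$ yields
\[
c_n(\bar r_n/8)^\eta\le\tilde c_n\le c_n(5\bar r_n)^\eta .
\]
Thus \eqref{eq:local} implies \eqref{eq:between} for $\lambda_n=\tilde c_n$.

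\emph{Fixed models.} If $k_0=1$, then $r_n=1$. Otherwise (H4) provides $\gamma>0$ such that $\pi=\Pr\{\Gamma^{(k_0-1,q_*)}(\theta_1)>\gamma\}$ is positive, and so $\Pr(r_n\le\gamma)\le(1-\pi)^B\to0$. Since $|h|\le2$, we obtain $\gamma<r_n\le\bar r_n\le4$. In both cases the conditions of part~2 follow from $c_n\to0$ and $\eps_n^\eta=o_p(c_n)$. This proves the theorem.

The claims of the corollary about $\hat k(\tilde c_n)$ are instances of $\eps_n^\eta=o_p(c_n)$. The ridge $\lambda_n=\tilde c_n+(\ln n)^{-\eta}$ satisfies $(\ln n)^{-\eta}\le\lambda_n\le36^\eta c_n+(\ln n)^{-\eta}\to0$, and hence \eqref{eq:between}. \qed

\subsection{Proof of Proposition \ref{prop:one}}

Write $\nu=(\nu_1,\nu_2)$. Then $U=\cos\mu+iS_{t+k}\sin\mu$ and $V=\cos\nu_1+iS_{t-1}\sin\nu_1$. For $k\in\{1,2\}$ and $z\in\{-1,1\}^k$, the cell $z$ consists of the training times $2\le t\le T-k$ with $S_{t:t+k-1}=z$. By Chebyshev's inequality, its size is $T2^{-k}\{1+o_p(1)\}$, and the cell means of $S_{t-1}$, $S_{t+k}$ and $S_{t-1}S_{t+k}$ are $O_p(T^{-1/2})$. Every regression error is a linear combination of these means with coefficients of modulus at most one. Hence $\Delta_n=O_p(1/n)$.

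Let $\hat\sigma_k(z)$ be the empirical covariance of $S_{t-1}$ and $S_{t+k}$ in the cell, and let $\hat p_k(z)$ be the held-out frequency of $z$, which tends to $2^{-k}$ in probability. Then $\hat h(z)=-\hat\sigma_k(z)\sin\mu\sin\nu_1$, so
\[
\Pi^{(k)}=\kappa\sum_z\hat p_k(z)\hat\sigma_k(z)^2,\qquad\kappa=\max_{b\le B}\sin^2\mu_b\sin^2\nu_{b,1}.
\]
The factor $\kappa$ is almost surely positive and does not depend on $k$.

Put $Y_t^{k,z}=2^{k/2}S_{t-1}S_{t+k}\mathbf 1\{S_{t:t+k-1}=z\}$. The estimates above give
\[
\sqrt{T2^{-k}}\,\hat\sigma_k(z)=T^{-1/2}\sum_tY_t^{k,z}+o_p(1).
\]
The variables $Y_t^{k,z}$ have mean zero and variance one, and any two distinct ones are uncorrelated. Indeed, if their intervals $[t-1,t+k]$ differ, an outermost sign occurs in only one of them, so their product has mean zero. If the intervals agree, the indicators are disjoint.

For a bounded, centered, stationary and finitely dependent sequence of vectors, the normalized sums converge to a normal law whose covariance is the sum of the autocovariances \citep{hoeffding1948}. The six sums above therefore converge jointly to independent standard normal variables. It follows that $\varrho=\Pi^{(2)}/\Pi^{(1)}$ converges in law to $\chi_4^2/\chi_2^2$, with independent numerator and denominator. Since $c_n\to0$,
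\[
\Omega^{(2)}(\tilde c_n)=\frac{\varrho^\eta+c_n\max(1,\varrho)^\eta}{1+c_n\max(1,\varrho)^\eta}=\varrho^\eta+o_p(1).
\]
With $a=\tau^{1/\eta}$, the probability of selecting order two tends to
\[
\Pr(\chi_2^2\ge\chi_4^2/a)=\E\exp\{-\chi_4^2/(2a)\}=(1+1/a)^{-2},
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

The states at odd times and at even times form independent chains. For $k=1$ we therefore have $g_2=\cos\mu$, and conditioning $U$ on the whole past gives
\[
h=\tfrac i2\sin\mu\ \E[S_{t+q-1}V\mid Z].
\]
Thus $|h|\le1/2$ and $\Pi^{(1)}\le1/4$. For $q=0$ we get $h=-\frac12\sin\mu\sin\nu_1\,\E e^{i\nu_2A_1}$, which is nonzero for almost every $\theta$. This verifies (A5) and (H4).

At $(k,q)=(2,Q)$ we have $h=0$ and $\hat h=-wg_1$. Let $D=\{\theta:|\mu|+|\nu_1|+|\nu_2|\le1\}$. For $\theta\in D$ we have $\operatorname{Re}g_1\ge\cos1>1/2$. Writing a bar for the held-out average, we obtain
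\begin{equation}\label{eq:lower}
\Pi^{(2)}\ge\tfrac14\,\overline{w(\cdot,\theta_b)^2}\qquad\text{whenever }\theta_b\in D .
\end{equation}

\emph{Part 1.} Take $w=\sqrt{a_n}$, so that $\Delta_n\le a_n$. With probability tending to one, some $\theta_b$ lies in $D$, and then $\Pi^{(2)}\ge a_n/4$. Also $\Pi^{(3)}=0$ and $\max_k\Pi^{(k)}\le1$ almost surely. Hence $\Omega^{(3)}(\tilde c_n)\le c_n(4/a_n)^\eta\to0$.

\emph{Part 2.} Take $w=\mathbf 1\{0<\mu<1/n\}$, which eventually vanishes at each fixed $\theta$. A sampled direction lies in $D$ and has $w=1$ with probability at least a constant multiple of $1/n$. One of the $n^2$ directions does so with probability tending to one. Then \eqref{eq:lower} gives $\Pi^{(2)}\ge1/4\ge\Pi^{(1)}$, so $\Omega^{(2)}(\lambda)\ge1$ for every $\lambda>0$.

\emph{Part 3.} Let $\ell=2T/3$, and let $G(z)$ be the $\ell$th power of the largest action in the window $z$. Then $G(Z)$ is uniform on $(0,1)$. Take $w=\mathbf 1\{|G(z)-2\mu|\le1/n\}$, so that $\Delta_n\le2/n$.

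With probability $1/3$, the largest action of the held-out trajectory falls in its middle third. Every window of length $\ell$ contains that third, so $G$ then has a common value $G_0$ on all held-out windows. Conditionally on the trajectory, a direction lies in $D$ and satisfies $|G_0-2\mu|\le1/n$ with probability at least a constant multiple of $1/n$, uniformly in $G_0\in(0,1)$. As in part~2, $\Omega^{(2)}(\lambda)\ge1$ for every $\lambda>0$ with probability at least $1/3-o(1)$. \qed

\begin{thebibliography}{99}

\bibitem[Barrera and Gobet(2021)]{barrera2021}
D.~Barrera and E.~Gobet. Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997, 2021.

\bibitem[Bradley(2005)]{bradley2005}
R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2:107--144, 2005.

\bibitem[Chen and Hong(2012)]{chen2012}
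B.~Chen and Y.~Hong. Testing for the Markov property in time series. \emph{Econometric Theory}, 28:130--178, 2012.

\bibitem[Chen and Christensen(2015)]{chen2015}
X.~Chen and T.~M. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188:447--465, 2015.

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Csisz\'ar and Shields(2000)]{csiszar2000}
I.~Csisz\'ar and P.~C. Shields. The consistency of the BIC Markov order estimator. \emph{Annals of Statistics}, 28:1601--1619, 2000.

\bibitem[Hoeffding and Robbins(1948)]{hoeffding1948}
W.~Hoeffding and H.~Robbins. The central limit theorem for dependent random variables. \emph{Duke Mathematical Journal}, 15:773--780, 1948.

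\bibitem[Shi et~al.(2020)]{shi2020}
C.~Shi, R.~Wan, R.~Song, W.~Lu and L.~Leng. Does the Markov decision process fit the data: Testing for the Markov property in sequential decision making. In \emph{International Conference on Machine Learning}, 2020. arXiv:2002.01751.

\bibitem[Xia et~al.(2015)]{xia2015}
Q.~Xia, W.~Xu and L.~Zhu. Consistently determining the number of factors in multivariate volatility modelling. \emph{Statistica Sinica}, 25:1025--1044, 2015.

\bibitem[Ye et~al.(2024)]{ye2024}
C.~Ye, L.~Zhu and R.~Zhu. Consistent order determination of Markov decision process. arXiv:2409.14684, September 2024.

\bibitem[Yu(1994)]{yu1994}
B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22:94--116, 1994.

\bibitem[Zhou et~al.(2023)]{zhou2023}
Y.~Zhou, C.~Shi, L.~Li and Q.~Yao. Testing for the Markov property in time series via deep conditional generative learning. arXiv:2305.19244, 2023.

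\bibitem[Zhu et~al.(2016)]{zhu2016}
X.~Zhu, T.~Wang and L.~Zhu. Dimensionality determination: a thresholding double ridge ratio criterion. arXiv:1608.04457, 2016.

\end{thebibliography}

\end{document}
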